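# Game-Agnostic Convergence with Private Critics: Cooperative Cycles, a Dichotomy, and Zero-Sum Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic policy gradient with a smoothed critic converges in both cooperative and zero-sum two-player Markov games, provided that the players update their critics at the same rate. We study what happens when each player chooses its own rate. If the ratio of the rates has a finite positive limit, the algorithm converges in every cooperative game if and only if that limit is one. For any other limit, we construct a two-state game in which the common value oscillates forever. With polynomially decaying rates, its Nash regret is asymptotically at least $\gamma/100$, however small the mismatch. This game has many actions, and we prove that games of a fixed size do tolerate a small mismatch. Zero-sum games of every size tolerate any relative mismatch below $(1-\gamma)/\gamma$.

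## 1. Introduction

Independent learning is meant to spare players from coordinating. Ding et al. (2022) showed that two players need not even know whether they are allies or opponents. The optimistic method of Wei et al. (2021), designed for zero-sum Markov games, also converges in Markov cooperative games, with Nash regret $O(T^{-1/6})$ in both classes.

That algorithm is written with a single critic. Each player can maintain a copy from its own feedback. The copies agree, up to sign in the zero-sum case, because both are updated with the same learning rates. Both convergence proofs rest on this agreement, although players who tune their algorithms separately will rarely choose the same rates. We therefore ask:

> *Does game-agnostic convergence survive when each player chooses its own critic rate?*

One might expect a shared reward to make the cooperative case the more forgiving one. We show the opposite.

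- **Every constant-factor mismatch can destroy cooperative convergence** (Theorem 1). The failure occurs from the standard initialization, and its size does not shrink with the mismatch.
- **Cooperative games of a fixed size tolerate a small mismatch** (Theorem 2). Together, the two theorems determine exactly which finite positive limiting ratios guarantee convergence (Corollary 1).
- **Zero-sum games have a tolerance that depends only on the discount factor** (Theorem 3).

The closest prior work falls into three groups.

**Game-agnostic convergence.** Baudin & Laraki (2022) proved convergence of fictitious-play procedures in both classes, using a value-update rate common to the players. Donmez et al. (2026) gave guarantees in both classes for actor-dual-critic dynamics.

**Heterogeneous learning rates.** Sayin & Cetiner (2022) proved that two-timescale fictitious play converges in zero-sum games when the discount factor is below the product of the players' stepsize ratios. They left other classes of games for future work. Arslantas et al. (2023) extended the zero-sum result to families of best-response-type dynamics. Maheshwari et al. (2022) allow player-dependent rates in Markov potential games, but their critics run faster than their actors, the reverse of the ordering studied here. We know of no earlier example in which unequal critic rates alone cause cycling in a cooperative game.

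**Near-potential games.** Critics that differ slightly induce stage games that are nearly cooperative. In such games, learning raises a potential until it approaches an approximate equilibrium (Candogan et al., 2013; Anagnostides et al., 2022). This leaves room for a long descent through approximate equilibria, which our example exploits. Payoff matrices that force play along one path were used by Panageas et al. (2023) to slow down fictitious play.

## 2. Preliminaries

We consider two-player Markov games with $S$ states, $A$ actions per player, transition kernel $\mathbb P$, rewards $|r_i|\le1$, discount factor $\gamma\in(0,1)$, and initial distribution $\rho$. A game is *cooperative* if $r_2=r_1$ and *zero-sum* if $r_2=-r_1$. We set $H=1/(1-\gamma)$.

The players' stationary policies are $x=(x_s)$ and $y=(y_s)$, and $V_i^{x,y}$ is the discounted value of player $i$. The Nash gap is the continuous function
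$$
\mathrm{Gap}(x,y)=\max\Big\{\max_{x'}V_1^{x',y}(\rho)-V_1^{x,y}(\rho),\ \max_{y'}V_2^{x,y'}(\rho)-V_2^{x,y}(\rho)\Big\}.
$$

For a vector $V\in\mathbb R^S$, define the $A\times A$ matrix
$$
Q_{i,s}[V](a,b)=r_i(s,a,b)+\gamma\sum_{s'}\mathbb P(s'\mid s,a,b)V_{s'}.
$$
We use two classical facts (Shapley, 1953; Fink, 1964).

- A pair $(x,y)$ is a Nash equilibrium if each $(x_s,y_s)$ is an equilibrium of the bimatrix game $(Q_{1,s}[V_1^{x,y}],Q_{2,s}[V_2^{x,y}])$.
- A zero-sum game has a value $V^\star$ with $V_s^\star=\mathrm{val}(Q_{1,s}[V^\star])$. Any choice of saddle points of these matrices is a Nash equilibrium.

**Other notation.** Here $\mathrm{val}(M)=\max_x\min_y x^\top My$. We write $\mathcal P$ for Euclidean projection onto the simplex, $\|\cdot\|$ for the Euclidean norm, and $(u)_+=\max(u,0)$.

## 3. Independent Learning Setting

**Algorithm 1 (Optimistic policy gradient with private critics).** Start from $x^{(1)}=\bar x^{(1)}$, $y^{(1)}=\bar y^{(1)}$, and critics with $\|\mathcal V_i^{(1)}\|_\infty\le H$. At every step $t$ and state $s$, let $\mathcal Q_{i,s}^{(t)}=Q_{i,s}[\mathcal V_i^{(t)}]$ and
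$$
g_s^{(t)}=\mathcal Q_{1,s}^{(t)}y_s^{(t)},\qquad
h_s^{(t)}=(\mathcal Q_{2,s}^{(t)})^\top x_s^{(t)},\qquad
f_{i,s}^{(t)}=(x_s^{(t)})^\top\mathcal Q_{i,s}^{(t)}y_s^{(t)}.
$$
Then update
$$
\begin{aligned}
\bar x_s^{(t+1)}&=\mathcal P(\bar x_s^{(t)}+\eta g_s^{(t)}),&
x_s^{(t+1)}&=\mathcal P(\bar x_s^{(t+1)}+\eta g_s^{(t)}),\\
\bar y_s^{(t+1)}&=\mathcal P(\bar y_s^{(t)}+\eta h_s^{(t)}),&
y_s^{(t+1)}&=\mathcal P(\bar y_s^{(t+1)}+\eta h_s^{(t)}),
\end{aligned}
$$
$$
\mathcal V_{i,s}^{(t+1)}=(1-\alpha_i^{(t)})\mathcal V_{i,s}^{(t)}+\alpha_i^{(t)}f_{i,s}^{(t)}.
$$

The *standard initialization* has uniform policies and zero critics. With this initialization and $\alpha_1=\alpha_2$, Algorithm 1 is Algorithm 3 of Ding et al. (2022).

Throughout, each sequence $\alpha_i^{(t)}\in(0,1]$ is non-increasing, tends to zero, and has infinite sum.

**Definition 1 (Rate mismatch).** The mismatch of the two sequences is
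$$
\epsilon=\limsup_{t\to\infty}\frac{|\alpha_1^{(t)}-\alpha_2^{(t)}|}{\max(\alpha_1^{(t)},\alpha_2^{(t)})}\in[0,1].
$$

Following Ding et al., we say that the algorithm *converges* if $\mathrm{Gap}(x^{(t)},y^{(t)})\to0$. The quantity $\text{Nash-Regret}(T)$ is the average of the first $T$ gaps.

## 4. Unequal Critic Rates in Markov Cooperative Games

### 4.1 Cycles under an arbitrarily small mismatch

By symmetry, we may take player 2 to be the slower learner. Theorem 1 is proved in Appendix A.

**Theorem 1 (Cycles in Markov cooperative games).** There is an absolute constant $C$ such that, for all $\gamma,\theta\in(0,1)$, some integer
$$
A\le\frac{C}{\gamma^3(1-\theta)}
$$
has the following property. For every $0<\eta\le1/\sqrt A$ and all rates with $\alpha_2^{(t)}/\alpha_1^{(t)}\to\theta$, there is a cooperative game with two states, $A$ actions per player, and rewards in $[0,1]$, in which Algorithm 1 from the standard initialization satisfies:

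1. The common value $V^{x^{(t)},y^{(t)}}(\rho)$ is at most $0.4$ infinitely often and equals $0.8$ infinitely often.
2. $\limsup_t\mathrm{Gap}(x^{(t)},y^{(t)})\ge\gamma/40$.
3. If $\alpha_1^{(t)}=at^{-q}$ with $0<q<1$, then $\liminf_T\text{Nash-Regret}(T)\ge\gamma/100$.

Theorem 1 covers the stepsize and the schedule $\alpha^{(t)}=1/(6t^{1/3})$ in Theorem 6 of Ding et al. If one player multiplies that schedule by $0.999$, the Nash regret need not vanish at all.

**Remark 1 (How allies walk downhill).** While the critics rise, the faster one values the future slightly more than the slower one. Player 1 is then willing to exchange immediate reward for a higher continuation probability, and player 2 is willing to exchange it back at a lower price. Each regards its own move as an improvement, but the two moves together lower the common reward. A long chain of such exchanges halves the value before either critic reacts. When the critics eventually fall, play climbs back and the process repeats.

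### 4.2 Convergence for games of a fixed size

The number of actions in Theorem 1 grows as $\theta\to1$. Theorem 2, proved in Appendix B, shows that this growth is unavoidable.

**Theorem 2 (Last-iterate convergence for Markov cooperative games).** In a cooperative game, suppose that
$$
0<\eta\le\frac{1-\gamma}{24A}
\qquad\text{and}\qquad
\epsilon\le\frac{(1-\gamma)^2}{10^4\,S^2\sqrt A\,4^A}.
$$
Then Algorithm 1 converges from every initialization. Both critics tend to the value of a Nash equilibrium.

No summability of $\alpha_1-\alpha_2$ is required. In particular, the ratio of the rates may approach one arbitrarily slowly. Combining Theorems 1 and 2 gives an exact criterion.

**Corollary 1 (Dichotomy).** Fix $\gamma\in(0,1)$ and two rate sequences whose ratio tends to $\theta\in(0,\infty)$. Algorithm 1, with the standard initialization and $\eta=(1-\gamma)/(24A)$, converges in every cooperative game if and only if $\theta=1$.

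**Remark 2 (Key technique).** The equal-rate proof of Ding et al. shows that the critic is monotone, which fails here. We instead bound how far the players can descend. Their payoff can be pushed down only near a stage-game equilibrium. At an equilibrium, each player is indifferent on its support, so the common payoff equals the *minimax value* of the submatrix on those supports. This is the equalizer observation familiar from Shapley & Snow (1950). There are fewer than $4^A$ submatrices, and their minimax values are monotone in the critic. Each can therefore account for only a short part of a descent, even while the stage game changes.

## 5. Unequal Critic Rates in Zero-Sum Markov Games

The size of a zero-sum game does not affect its tolerance. Theorem 3 is proved in Appendix C.

**Theorem 3 (Last-iterate convergence for zero-sum Markov games).** In a zero-sum game, suppose that
$$
\varsigma:=1-\gamma(1+\epsilon)>0
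\qquad\text{and}\qquad
0<\eta\le\frac{(1-\gamma)\varsigma}{5A}.
$$
Then Algorithm 1 converges from every initialization, with $\mathcal V_1^{(t)}\to V^\star$ and $\mathcal V_2^{(t)}\to-V^\star$.

Theorem 3 is a counterpart, for optimistic gradient, of the result of Sayin & Cetiner (2022). We follow their plan of bounding each critic from below and then contracting the sum of the critics. We do not claim that its condition is sharp.

Theorems 1 and 3 separate the two classes. Whenever the ratio of the rates has a limit and $0<\epsilon<\min\{1,(1-\gamma)/\gamma\}$, the same algorithm converges in every zero-sum game and cycles in some cooperative game.

## 6. Concluding Remarks

Players using optimistic policy gradient may ignore which type of game they are playing. To be safe in all cooperative games, however, they cannot let their critic rates differ by any constant factor.

For fixed $S\ge2$ and $\gamma$, a mismatch of order $4^{-A}/\sqrt A$ is always harmless, while one of order $1/A$ can cause cycles. We have not closed this gap. The constant $C$ in Theorem 1 is very large and has not been optimized. Extending Theorem 2 to three or more players would require a substitute for the minimax argument.

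---

# Supplementary Materials

Notation introduced in an appendix is local to it. Time is sometimes written as a subscript.

## A. Proofs for Section 4.1

For $w$ in the simplex, $\mathcal P(w+\eta g)=(w+\eta g-\lambda\mathbf 1)_+$ for a scalar $\lambda$ with
$$
\eta\min_{a:\,w_a>0}g_a\le\lambda\le\eta\max_a g_a.
$$
This gives four facts about one projection step.

- **(P1)** An action with no mass stays at zero if its payoff is at most that of every action in the support.
- **(P2)** Action $a$ gains at most $\eta(g_a-\min g)$, and no coordinate changes by more than $\eta(\max g-\min g)$.
- **(P3)** If the old and new points are supported on $\{a,b\}$, the mass of $b$ changes by $\eta(g_b-g_a)/2$, subject to truncation to $[0,1]$.
- **(P4)** If every action in a set $E$ beats every action outside it by at least $\omega$, the mass of $E$ grows by at least $\eta\omega/2$ or becomes one.

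For (P4), compare $\lambda/\eta$ with the midpoint of the payoff gap. Either every action in $E$ gains at least $\eta\omega/2$, or every action outside $E$ loses that much or drops to zero.

### A.1 The game

Play starts in a *live* state. The other state is absorbing and has zero reward, so its critics remain zero. Let $v_i$ be player $i$'s critic at the live state.

A joint action with reward $r$ and probability $\pi$ of staying live is described by the line $\ell(v)=r+\gamma\pi v$. Player $i$ evaluates this joint action as $\ell(v_i)$. Any line with intercept in $[0,1]$ and slope in $[0,\gamma]$ is allowed. Set
$$
\Delta=10^{-14}\gamma,\qquad \beta=10^{-5}\Delta^3,\qquad \delta=\frac{1-\theta}{1000}.
$$
A parameter $\sigma\in(0,\beta/2]$ will be chosen last.

*Ascent.* Choose an even $n$ with $0.4(1-\beta)/n\in[\beta/2,\beta]$, and define
$$
\ell_0(v)=0.4(1-\beta)+\beta v,\qquad \ell_n(v)=0.8(1-\beta)+\beta v,
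$$
$$
\ell_1=\ell_0+\beta(0.5-v),\qquad \ell_j=\ell_0+\tfrac jn(\ell_n-\ell_0)\quad(2\le j<n).
$$

*Descent.* Define $\ell_{n+1}=\ell_n+\beta(v-0.7)$ and, for $j>n$,
$$
\ell_{j+1}=\ell_j+
\begin{cases}
\beta(0.7-4\delta-v),&j\text{ odd},\\
\beta(v-0.7+2\delta),&j\text{ even}.
\end{cases}
$$
The even-indexed lines are parallel, and after index $n+2$ each lies $2\beta\delta$ below the previous one. Stop at the first even index, called $2K-2$, whose line is at most $\ell_0-\beta$. Finally, set $\ell_{2K-1}=\ell_0-\sigma$.

Each player has the $A=K+1$ actions $\mathbb Z_K\cup\{\star\}$. Player 1 chooses rows. The *staircase* consists of the cells
$$
c_{2k}=(k,k),\qquad c_{2k+1}=(k+1,k),
$$
with cell indices taken modulo $2K$. We assign lines as follows.

- Cell $c_j$ receives $\ell_j$.
- Every other cell in row $0$ receives $\ell_0-2\Delta$.
- Cell $(\star,n/2)$ receives $\ell_\star=\ell_n+\frac\gamma2(v-0.75)$.
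- All remaining cells receive the zero line.

All these lines are allowed and map $[0,1]$ into itself. Hence the critics and all matrix entries stay in $[0,1]$. By (P2), each barred iterate is always within $\eta$ of the corresponding unbarred iterate in every coordinate.

We have $0.1/(\beta\delta)\le A\le1/(\beta\delta)$. This gives the claimed bound on $A$. It also gives $1/A\le\Delta$ and $\eta\le\Delta/16$.

### A.2 Motion along the staircase

*Rung $j$* is the move from $c_j$ to $c_{j+1}$. Its *mover* is player 1 for even $j$ and player 2 for odd $j$. Its *profit* is $p_j=\ell_{j+1}(v_i)-\ell_j(v_i)$, where $i$ is the mover.

Play is *on rung $j$* if both iterates of the mover are supported on its two actions in that rung, and both iterates of the other player are pure at its action in $c_j$. Play *rests at $c_j$* if all four iterates are pure at $c_j$.

**Lemma 1 (Crossing a rung).** Assume $v_1\le0.71$ at the times considered.

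(a) If play rests at $c_j$ and $p_{j-1}\ge0\ge p_j$, it rests there at the next step.

(b) Suppose that play is on rung $j$, and that $p_{j-1},p_j\ge0$ until it reaches rung $j+1$. It reaches rung $j+1$ by the time the accumulated sum $\eta\sum_t p_j^{(t)}$ reaches $4$. Until then, $|f_1-\ell_j(v_1)|\le\Delta$.

(c) If also $p_{j+1}\le0$ throughout this crossing, play arrives at rest at $c_{j+1}$.

*Proof.* We treat $j=2k$. The odd case follows by exchanging the players. Set $G=10\beta$ and $\nu=\Delta/4$.

Subtract $\ell_j(v_i)$ from player $i$'s matrix, which does not affect the projections. Only player 1's entries in columns $k,k+1$ and player 2's entries in rows $k,k+1$ will matter. Consecutive lines differ by at most $3\beta$ on $[0,1]$, so the staircase entries among these lie in $[-G,G]$. The other entries lie in $[-1,-\Delta]$. For row $0$, this follows from $\ell_j\ge\ell_0-5\beta$. For row $\star$, it follows from $\ell_\star(v_1)\le\ell_n(v_1)-0.02\gamma$.

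In (a), both current actions are best replies, so (P1) applies.

For (b), let $\xi,\bar\xi$ be the masses of row $k$, and let $\zeta,\bar\zeta$ be those of column $k+1$. We show by induction that, until $\bar\xi=0$, all supports lie in $\{k,k+1\}$ and $\zeta\le\nu$.

*Player 1.* Rows $k$ and $k+1$ earn at least $-\nu$. All other rows earn at most $-(1-\nu)\Delta+G<-\nu$, so they stay at zero. Moreover,
$$
g_{k+1}-g_k\ge(1-\zeta)p_j+\zeta(\Delta-G)\ge(p_j+\Delta\zeta)/2.
$$
By (P3),
$$
\xi_{t+1}\le\bar\xi_{t+1}\le\Big(\bar\xi_t-\tfrac\eta4\big(p_j^{(t)}+\Delta\zeta_t\big)\Big)_+.\tag{1}
$$

*Player 2.* Since $p_{j-1}\ge0$, every column outside $\{k,k+1\}$ earns at most $-(1-\xi)\Delta$. Also,
$$
h_k\ge-(1-\xi)G,\qquad -\xi-G\le h_{k+1}\le G-\Delta\xi.
$$
Thus column $k$ is a best reply until the first time $\xi<2G/\Delta$. From that time on, (1) gives $\xi\le2G/\Delta+\eta\le\nu$. The outside columns are then worse than both $k$ and $k+1$, so they stay at zero. By (P3), $\bar\zeta$ grows by at most $\eta G$ per step.

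Suppose that $\bar\zeta$ exceeds $3\nu/4$. During at least $\nu/(8\eta G)$ preceding steps, we then had $\bar\zeta\ge\nu/2$ and hence $\zeta\ge\nu/4$. The decrements in (1) over those steps total at least $\nu^2\Delta/(128G)>2$, so $\bar\xi$ had already reached zero. Therefore $\zeta\le3\nu/4+\eta\le\nu$ until then, which completes the induction.

When $\bar\xi=0$, also $\xi=0$, so play is on rung $j+1$. The time bound follows from (1). The payoff bound holds because the one off-staircase cell in the support has probability at most $\nu$.

Under the hypothesis of (c), $h_{k+1}\le h_k$ throughout, so player 2 never moves. ∎

**Lemma 2 (Reaching the staircase).** From the standard initialization, $x=\bar x=e_0$ whenever $9/\eta\le t\le1/(10\eta\sigma)$. Play is on rung $2K-1$ whenever $3/(\eta\Delta)\le t\le1/(10\eta\sigma)$.

*Proof.* Let $\mu_t$ be the largest coordinate of $\bar x$ or $\bar y$, excluding row $0$. Every other row has at most two nonzero entries. Every column has at most three nonzero entries outside row $0$, and the entries of row $0$ differ by at most $2\Delta$. By (P2),
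$$
\mu_{t+1}\le\mu_t+\eta\big(2\Delta+3(\mu_t+\eta)\big)\le(1+3\eta)\mu_t+3\eta\Delta.
$$
For $t\le9/\eta$, it follows that $\mu_t+\Delta\le2e^{27}\Delta<1/20$. During this period row $0$ earns at least $0.39$, and every other row earns at most $0.1$. By (P4), $x=\bar x=e_0$ at some time $t_1\le9/\eta$.

While $x=e_0$, columns $0$ and $K-1$ earn $\ell_0(v_2)$ and $\ell_0(v_2)-\sigma$. All other columns earn $\ell_0(v_2)-2\Delta$, so their masses do not increase. By (P4), those masses vanish within $\lceil2/(\eta\Delta)\rceil$ steps.

The absolute difference between the masses of columns $0$ and $K-1$ grows by at most $\eta\sigma$ per projection. For $t\le1/(10\eta\sigma)$, each of these masses is therefore at most $0.6$. Every row other than $0$ then earns at most $0.6\cdot0.41+0.05<0.39$. Hence $x=\bar x=e_0$ persists. ∎

### A.3 Proof of Theorem 1

The *slow time* of a set of iterations is the sum of $\alpha_1^{(t)}$ over that set.

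**Tracking the disagreement.** Each critic satisfies
$$
v_i^{(t+1)}=v_i^{(t)}+\alpha_i^{(t)}(R_t-b_tv_i^{(t)}),
$$
where $R_t$ is the expected reward and $1-b_t$ is the expected slope. When row $\star$ has no mass, $b_t\in[0.99,1]$. Define $m_t$ by
$$
v_2^{(t)}=\theta v_1^{(t)}+(1-\theta)m_t.
$$
Substitution gives
$$
m_{t+1}=m_t+\theta\alpha_1^{(t)}b_t\big(v_1^{(t)}-m_t+\varepsilon_t\big),\qquad
|\varepsilon_t|\le\frac{|\alpha_2^{(t)}/\alpha_1^{(t)}-\theta|}{0.99\,\theta(1-\theta)}.\tag{2}
$$

**Choosing $\sigma$.** Let $N=20K/(\eta\beta\delta)$. By Lemma 1, $N$ iterations suffice to cross up to $2K$ consecutive rungs whose profits are at least $\beta\delta/2$. Choose $t_0\ge3/(\eta\Delta)$ so large that
$$
N\alpha_1^{(t)}\le\delta/10\quad\text{and}\quad|\varepsilon_t|\le0.001\qquad\text{for all }t\ge t_0,
$$
and set $\sigma=\min\{\beta/2,\,1/(10\eta t_0)\}$.

By Lemma 2, play is on rung $2K-1$ at time $t_0$, and $f_1\le0.41$ between times $9/\eta$ and $t_0$. We always have $m_t\le1/(1-\theta)$. Thus the critic update and (2) give $v_1^{(t_0)}\le0.42$ and $m_{t_0}\le0.68$ if $t_0$ is large enough. None of these requirements on $t_0$ depends on $\sigma$.

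**One cycle.** Suppose that play is on rung $2K-1$ at some time at least $t_0$, with $v_1\le0.7+\delta$. We describe its motion for as long as
$$
m_t\le0.69,\tag{3}
$$
and then show that (3) never fails.

*Low phase.* On rungs $2K-1$, $0$ and $1$, we have $f_1\le0.41$. Hence $v_1\le0.48$ after slow time at most $1.43$, and the profit $p_0=\beta(0.5-v_1)$ stays nonnegative once it becomes so.

The profits $p_{2K-2}$ and $p_{2K-1}=\sigma$ are positive constants. Rung $2K-1$ is therefore crossed within $\lceil4/(\eta\sigma)\rceil$ steps. If $p_0<0$ on arrival, Lemma 1(c) and (a) keep play at $c_0$ until $p_0\ge0$. Rung $0$ is crossed at most $N$ steps after play has reached it and $v_1\le0.48$. At that point $v_1\le0.5$.

*Ascent.* Rungs $1,\dots,n-1$ have profit at least $\beta/2$ and take at most $N$ steps in total. During these steps $v_1\le0.51$, so $p_n<0$. Play arrives at rest at $c_n$.

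*High phase.* Play rests at $c_n$ until $v_1\ge0.7$, with
$$
0.8-v_1^{(t+1)}=\big(1-(1-\beta)\alpha_1^{(t)}\big)(0.8-v_1^{(t)}).
$$
This takes slow time between $1$ and $2.2$. The initial part of this phase, on which $v_1\le0.6$, takes slow time at least $1/4$.

*Descent.* On rungs $n$ and $n+1$, we have $f_1\ge0.79$. Thus $v_1$ increases at rate at least $0.08$ in slow time, and $p_n$ stays nonnegative. Within slow time $7\delta$, either rung $n$ has been crossed or $v_1\ge0.7+\delta/2$. In the latter case, at most $N$ more steps cross it. At the end of this rung, $v_1\in[0.7,\,0.7+0.7\delta]$.

For the next $N$ steps, we therefore have $|v_1-0.7|\le\delta$. By (3),
$$
v_2\le\theta(0.7+\delta)+0.69(1-\theta)\le0.7-9\delta.
$$
All of the rungs $n+1,\dots,2K-2$ consequently have profit at least $\beta\delta$. They are crossed within these $N$ steps, and play is again on rung $2K-1$ with $v_1\le0.7+\delta$.

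**Verifying (3).** Let $\tilde m_t=(m_t-0.68)_+$. From (2),
$$
\tilde m_{t+1}\le\Big(\tilde m_t+\theta\alpha_1^{(t)}b_t\big(v_1^{(t)}-0.679\big)\Big)_+.
$$
Up to a first violation of (3), the description above is valid, and $v_1\le0.701$. Each excursion of $v_1$ above $0.679$ lasts slow time at most $0.3$: at most $0.2$ in the high phase, $0.01$ in the descent, and $0.09$ in the next low phase. One excursion thus raises $\tilde m$ by at most
$$
0.3\cdot0.022\,\theta<0.01\,\theta.
$$
Outside these excursions, $\tilde m$ does not increase. The initial part of each high phase either takes $\tilde m$ to zero or lowers it by at least
$$
0.99\cdot\tfrac14\cdot0.079\,\theta>0.01\,\theta.
$$
Since $\tilde m_{t_0}=0$, every excursion starts with $\tilde m=0$. Hence (3) never fails, and the cycle repeats forever.

**Values and regret.** On rung $2K-1$, the true value is at most the fixed point $0.4$ of $\ell_0$. In the high phase, it is the fixed point $0.8$ of $\ell_n$. This proves part 1.

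Since $\ell_\star(0.8)=0.8+\gamma/40$, deviating to row $\star$ in the high phase gains at least $\gamma/40$. This proves part 2.

In late cycles, crossing rung $2K-1$ takes vanishing slow time. Everything outside the high phase then takes slow time at most $1.45$, while the high phase takes at least $1$. If $\alpha_1^{(t)}=at^{-q}$, a cycle starting at time $t$ has $O(t^q)=o(t)$ iterations, and $\alpha_1$ varies by a factor $1+o(1)$ across it. The high phase therefore occupies at least $40\%$ of the iterations of every sufficiently late cycle. This proves part 3. ∎

## B. Proofs for Section 4.2

Write $\alpha_t=\alpha_1^{(t)}$, and define
$$
u_t=f_1^{(t)}-\mathcal V_1^{(t)},\qquad
n_t=\max_s(-u_{t,s})_+,\qquad
d_t=\|\mathcal V_1^{(t)}-\mathcal V_2^{(t)}\|_\infty,\qquad
\Gamma_t=\gamma\sum_{k<t}\alpha_kn_k.
$$
All critics and matrix entries are bounded by $H$ in absolute value, so $d_t\le2H$.

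Fix a state and omit it from the notation. Let $Q_t=\mathcal Q_1^{(t)}$, $f_t=f_1^{(t)}$, $z_t=(x^{(t)},y^{(t)})$ and $\bar z_t=(\bar x^{(t)},\bar y^{(t)})$. Set
$$
\zeta_t=\|z_t-\bar z_t\|^2,\qquad
Z_t=\zeta_t+\zeta_{t+1}+\|\bar z_{t+1}-\bar z_t\|^2,\qquad
W_t=f_t-\frac{3\zeta_t}{4\eta}+\Gamma_t.
$$
The critic update gives the entrywise inequality
$$
Q_{t+1}\ge Q_t-\gamma\alpha_tn_t.\tag{4}
$$

The next lemma adds a disagreement term to the one-step estimate in Appendix D.1 of Ding et al. (2022).

**Lemma 3 (Approximate improvement).** For every $t$,
$$
W_{t+1}-W_t\ge\frac{Z_t}{8\eta}-12\eta Ad_t^2.
$$

*Proof.* Let $F_t=(g^{(t)},h^{(t)})$. Optimality of the two projections gives
$$
\eta\langle F_t,z_{t+1}-\bar z_{t+1}\rangle\ge\zeta_{t+1},\qquad
\eta\langle F_t,\bar z_{t+1}-z_t\rangle\ge\tfrac12\|\bar z_{t+1}-\bar z_t\|^2-\tfrac12\zeta_t.
$$
Adding them yields
$$
\eta\langle F_t,z_{t+1}-z_t\rangle\ge\tfrac34(\zeta_{t+1}-\zeta_t)+\tfrac14Z_t.
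$$

We have $\|z_{t+1}-z_t\|^2\le3Z_t$. The vector $F_t$ is within $\sqrt A\,d_t$ of the gradient of $x^\top Q_ty$ at $z_t$. Replacing $F_t$ by that gradient changes the inner product by at most
$$
\sqrt{3AZ_t}\,d_t\le\frac{Z_t}{16\eta}+12\eta Ad_t^2.
$$
The bilinear remainder has absolute value at most $\frac32AHZ_t\le Z_t/(16\eta)$. Inequality (4) accounts for the change from $Q_t$ to $Q_{t+1}$. ∎

**Lemma 4 (Descents are short).** Let $L=80\sqrt A\,4^A$. For all $k<t$,
$$
W_t\ge W_k-L\max_{k\le j<t}d_j.
$$

*Proof.* For nonempty action sets $I,J$, define
$$
c_j^{I,J}=\mathrm{val}\big(Q_j|_{I\times J}\big)+\Gamma_j.
$$
By (4) and monotonicity of the minimax value, each of these fewer than $4^A$ sequences is non-decreasing in $j$.

*Every decrease occurs near one of these sequences.* Suppose that $W_{j+1}<W_j$, and put $\omega=10\sqrt A\,d_j$. Lemma 3 gives
$$
\sqrt{Z_j}\le\eta\omega,\qquad W_j-W_{j+1}\le12\eta Ad_j^2\le\omega/10.
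$$
Write $(\bar x,\bar y)=\bar z_{j+1}$, and let $I,J$ be the supports of $\bar x,\bar y$. By the projection formula, the coordinates of $g^{(j)}$ on $I$ lie within $\omega$ of a constant. The same holds for $h^{(j)}$ on $J$.

Replacing $z_j$ by $\bar z_{j+1}$ changes each such coordinate by at most $2H\sqrt A\,\eta\omega\le\omega/12$. Replacing player 2's matrix by $Q_j$ changes it by at most $d_j\le\omega/10$. Thus the coordinates of $Q_j\bar y$ on $I$, and those of $Q_j^\top\bar x$ on $J$, lie within $2.4\omega$ of their common weighted average $\bar x^\top Q_j\bar y$. Using $\bar x$ and $\bar y$ as strategies in the zero-sum game $Q_j|_{I\times J}$ gives
$$
\big|\mathrm{val}(Q_j|_{I\times J})-\bar x^\top Q_j\bar y\big|\le2.4\omega.
$$
Furthermore, $|f_j-\bar x^\top Q_j\bar y|\le\omega/6$ and $\zeta_j/\eta\le\eta\omega^2\le\omega$. Therefore the whole interval $[W_{j+1},W_j]$ lies within $4\omega$ of $c_j^{I,J}$.

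*Each sequence accounts for a short descent.* Put $\varrho=40\sqrt A\max_{k\le j<t}d_j$. Consider the steps at which the running minimum of $W_k,\dots,W_t$ falls, and assign each of them to a pair $(I,J)$ as above.

Fix a pair, and let $j_1$ be the first step assigned to it. From then on, the running minimum is at most $c_{j_1}^{I,J}+\varrho$. Every step $j$ assigned to this pair ends at a level of at least $c_j^{I,J}-\varrho\ge c_{j_1}^{I,J}-\varrho$. These steps therefore lower the running minimum by at most $2\varrho$ in total. Summing over all pairs proves the lemma. ∎

**Proof of Theorem 2.** Set $\kappa=(1-\gamma)^2/(40LS^2)$. The hypothesis gives $\epsilon<\kappa/3$, so we can choose $t_0$ such that
$$
|\alpha_2^{(t)}-\alpha_t|\le\kappa\alpha_t\quad\text{and}\quad8S\alpha_t\le(1-\gamma)/4\qquad\text{for all }t\ge t_0.
$$
For a sequence $\psi$, write $[\psi]=\sum_{t=t_0}^T\alpha_t\psi_t$. Below, $O(1)$ denotes a quantity bounded uniformly in $T$. Let $U_t=\|u_t\|_\infty$ and $E_t=\sum_s\zeta_{t,s}/\eta$.

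**Bounding the disagreement.** Let $D_t=\mathcal V_1^{(t)}-\mathcal V_2^{(t)}$, and let $P_t$ be the transition matrix of the current policies. Then
$$
D_{t+1}=\big(I-\alpha_2^{(t)}(I-\gamma P_t)\big)D_t+(\alpha_t-\alpha_2^{(t)})u_t.
$$
Consequently,
$$
d_{t+1}\le\Big(1-\frac{\alpha_t}{2H}\Big)d_t+\kappa\alpha_tU_t,\qquad
|d_{t+1}-d_t|\le\alpha_t(3d_t+\kappa U_t).\tag{5}
$$
The sums $\sum_t\alpha_tu_{t,s}$ telescope, and $|u_{t,s}|\le u_{t,s}+2n_t$. Together with (5), this gives
$$
[U]\le O(1)+2S[n],\qquad [d]\le O(1)+4HS\kappa[n].\tag{6}
$$

**Bounding the optimistic correction.** Multiply Lemma 3 by $8\alpha_t$ and sum over times and states. The sequence $W_t-\Gamma_t$ is bounded and $\alpha_t$ is non-increasing, so summation by parts bounds its contribution. Since $96\eta Ad_t\le8$, we obtain
$$
[E]\le O(1)+\tfrac14(1-\gamma)[n]+8S[d].\tag{7}
$$

**Bounding the negative critic increments.** For $t_0\le k<t$, Lemma 4 and (5) give, at every state,
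$$
f_t-f_k\ge-Ld_t-E_k-\sum_{j=k}^{t-1}\alpha_j\big(\gamma n_j+3Ld_j+L\kappa U_j\big).\tag{8}
$$
Define
$$
w_{t,k}=\alpha_k\prod_{j=k+1}^{t-1}(1-\alpha_j),\qquad
\Pi_t=\prod_{j=t_0}^{t-1}(1-\alpha_j).
$$
Unrolling the critic update gives
$$
u_t=\Pi_t(f_t-\mathcal V_1^{(t_0)})+\sum_{k=t_0}^{t-1}w_{t,k}(f_t-f_k).
$$
Substitute (8) and use $\alpha_j\sum_{k\le j}w_{t,k}\le w_{t,j}$. This yields
$$
n_t\le2H\Pi_t+Ld_t+\sum_{j=t_0}^{t-1}w_{t,j}\big(\gamma n_j+3Ld_j+L\kappa U_j+E_j\big).
$$
Because $\sum_t\alpha_t\Pi_t\le1$ and $\sum_{t>j}\alpha_tw_{t,j}\le\alpha_j$, it follows that
$$
(1-\gamma)[n]\le O(1)+4L[d]+L\kappa[U]+[E].
$$
By (6) and (7), the right-hand side is at most
$$
O(1)+\Big(\tfrac14(1-\gamma)+19LS^2H\kappa\Big)[n]\le O(1)+\tfrac34(1-\gamma)[n].
$$
Hence $[n]$, $[U]$ and $[d]$ are all bounded as $T\to\infty$.

**Passing to the limit.** The bounds on $[U]$ and $[n]$ show that $\mathcal V_1^{(t)}$ and $\Gamma_t$ converge. By (5), $d_t$ converges. Its limit is zero because $[d]$ is bounded and $\sum_t\alpha_t=\infty$. Let $\mathcal V^\infty$ be the common limit of the critics.

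The sequence $W_t$ is bounded, and Lemma 4 now gives $\liminf W_t\ge\limsup W_t$. Thus $W_t$ converges, and Lemma 3 gives $Z_t\to0$. It follows that $f_t$ and $u_t$ converge. The limit of $u_t$ is zero because $[U]$ is bounded.

Let $(x,y)$ be any limit point of the policies. Since $Z_t\to0$, each $(x_s,y_s)$ is a fixed point of the projected gradient map of the cooperative game $Q_{1,s}[\mathcal V^\infty]$, and hence an equilibrium of that game. Since $u_t\to0$, we have $\mathcal V^\infty=V^{x,y}$. Every limit point is therefore a Nash equilibrium, and the gap tends to zero. ∎

## C. Proofs for Section 5

**Proof of Theorem 3.** Define
$$
a_t=\mathcal V_1^{(t)}-V^\star,\quad b_t=\mathcal V_2^{(t)}+V^\star,\quad
\hat a_t=f_1^{(t)}-V^\star,\quad \hat b_t=f_2^{(t)}+V^\star,
$$
$$
m=\limsup_t\max_s\max(-a_{t,s},-b_{t,s},0),\qquad
M=\limsup_t\max_s(a_{t,s}+b_{t,s})_+.
$$
Fix a state and omit it from the notation. The two rewards cancel, so
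$$
\hat a_t+\hat b_t\le\gamma M+o(1).\tag{9}
$$

**The averaging weights.** For $1\le k<t$, let
$$
w^i_{t,k}=\alpha_i^{(k)}\prod_{j=k+1}^{t-1}(1-\alpha_i^{(j)}),
$$
and set $w^i_{t,k}=0$ for other $k$. These weights have total mass $1-o(1)$, and
$$
a_t=\sum_kw^1_{t,k}\hat a_k+o(1),\qquad b_t=\sum_kw^2_{t,k}\hat b_k+o(1).
$$

Monotonicity of the rates gives $w^i_{t,k}-w^i_{t,k-1}\le\alpha_i^{(k)}w^i_{t,k}$ for $k\ge2$. The total variation of $w^i_{t,\cdot}$ is therefore at most
$$
2w^i_{t,1}+2\sum_k\alpha_i^{(k)}w^i_{t,k}=o(1).
$$
Call a sequence *negligible* if it has the form $\Phi_{k+1}-\Phi_k+o(1)$ with $\Phi$ bounded. By summation by parts, its weighted sums tend to zero under each of $w^1$, $w^2$, $(w^1-w^2)_+$ and $(w^2-w^1)_+$.

Let $w^{\max}$ be the weights built from the rates $\max(\alpha_1,\alpha_2)$. Then $\min(w^1_{t,k},w^2_{t,k})\ge(1-\epsilon-o(1))w^{\max}_{t,k}$, where the error tends to zero as $k\to\infty$. Hence
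$$
\sum_k\max(w^1_{t,k},w^2_{t,k})\le1+\epsilon+o(1).\tag{10}
$$

**Lower bounds on the critics.** Let $(x^\star,y^\star)$ be a saddle point of $Q_{1,s}[V^\star]$, and put
$$
X_t=\|x_t-\bar x_t\|^2+\|\bar x_t-x_{t-1}\|^2,\qquad
\Phi_t=\|x^\star-\bar x_t\|^2+\|\bar x_t-x_{t-1}\|^2.
$$
Define $Y_t$ and $\Psi_t$ in the same way for player 2.

Add the optimality conditions for $\bar x_{t+1}$ and $x_t$, and use $\|\bar x_{t+1}-x_t\|\le\eta\|g_t-g_{t-1}\|$. This gives the standard optimistic inequality (Rakhlin & Sridharan, 2013)
$$
2\eta\langle x^\star-x_t,g_t\rangle\le\Phi_t-\Phi_{t+1}-X_t+2\eta^2\|g_t-g_{t-1}\|^2.
$$
The matrices change by $o(1)$ per step. The last term is thus at most $\kappa Y_t+o(1)$, where
$$
\kappa=4\eta^2A^2H^2\le4\varsigma^2/25.
$$
Also, $\langle x^\star,g_t\rangle\ge V_s^\star-\gamma m-o(1)$. Applying the same reasoning to player 2, we obtain
$$
\begin{aligned}
2\eta(\hat a_t+\gamma m)&\ge X_t-\kappa Y_t+\Phi_{t+1}-\Phi_t-o(1),\\
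2\eta(\hat b_t+\gamma m)&\ge Y_t-\kappa X_t+\Psi_{t+1}-\Psi_t-o(1).
\end{aligned}\tag{11}
$$

Add $\kappa$ times one inequality to the other, and apply (9). Up to negligible sequences, both $\hat a_t$ and $\hat b_t$ are at least $-\ell$, where
$$
\ell=\gamma\,\frac{(1+\kappa)m+\kappa M}{1-\kappa}.
$$
Averaging gives $m\le\ell$. Since $\kappa\le(1-\gamma)/4$, this implies $\ell\le2H\kappa M$.

**Contracting the sum.** We use the identity
$$
w^1\hat a+w^2\hat b=\max(w^1,w^2)(\hat a+\hat b)-(w^2-w^1)_+\hat a-(w^1-w^2)_+\hat b.
$$
Together with (9), (10) and $\varsigma\le1-\gamma$, it gives
$$
M\le\gamma(1+\epsilon)M+2\ell\le\Big(1-\varsigma+\tfrac{16}{25}\varsigma\Big)M.
$$
Therefore $M=\ell=m=0$, and both critics converge as claimed.

**Convergence of the gap.** Let $Z^\star$ be the set of saddle points of $Q_{1,s}[V^\star]$, let $z_t=(x_t,y_t)$, and set
$$
\Theta_t=\mathrm{dist}^2(\bar z_t,Z^\star)+\|\bar z_t-z_{t-1}\|^2.
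$$
The error terms in (11) are uniform over $Z^\star$. Adding the two inequalities at the saddle point nearest to $\bar z_t$ gives
$$
\Theta_{t+1}\le\Theta_t-\tfrac12(X_t+Y_t)+o(1).\tag{12}
$$

If $X_t+Y_t\to0$ along a subsequence, every limit point of that subsequence is a fixed point of the limiting projected gradient map. Hence $\Theta_t\to0$ along it. For each $\omega>0$, there is consequently a $c>0$ such that, at all large times, $\Theta_t\ge\omega$ implies $\Theta_{t+1}\le\Theta_t-c$. At the other times, $\Theta_{t+1}\le\omega+o(1)$.

It follows that $\Theta_t\to0$, and then (12) gives $X_t+Y_t\to0$. Thus $\mathrm{dist}(z_t,Z^\star)\to0$ at every state, and the Nash gap tends to zero. ∎
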